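# Exact Sample Size Asymptotics for Summaries of Generalized Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian designs can be calibrated by simulating posterior summaries at two sample sizes and extrapolating their logits. Hagar and McGree (2026) support this practice for generalized posteriors by deriving limiting slopes for a normal proxy. We derive the limiting slopes of the summaries themselves, which generally differ from those of the proxy. Our first theorem accommodates nuisance parameters, partial likelihoods, misspecified losses under temporary censoring, and response-adaptive randomization. For smooth convex losses with a scalar parameter, we expand the true quantiles of the logits of posterior and final predictive probabilities up to a bounded remainder. Their difference quotients therefore converge whenever the two sample sizes and the gap between them diverge. Interim predictive probabilities do not generally follow the quadratic law of their proxy: they eventually equal 0 or 1 under bounded follow-up, and otherwise their logits can grow like any power of the sample size in $(0,3]$.

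## 1 Introduction

Bayesian experiments are commonly required to meet frequentist targets for power and the type I error rate (Berry et al., 2010). Checking these targets requires the sampling distribution of every posterior summary used for decision making, at every candidate sample size. The same need arises with generalized posteriors, which replace the likelihood with an exponentiated loss (Bissiri et al., 2016). Predictive probabilities are especially costly because each one involves its own simulation.

Several methods reduce this cost. Gentile et al. (2026) simulate quadratic approximations to the log-likelihood, and He et al. (2026) combine conjugate mixtures with cached simulations. Hagar and Stevens (2025) and Hagar et al. (2026) simulate at two sample sizes and join the quantiles of the logits with straight lines.

Hagar and McGree (2026), henceforth HM, extend the two-point method to generalized posteriors. Their Theorem 1 gives limiting derivatives for the logits of three summaries. The derivative is taken in the sample size $n$ for posterior and final predictive probabilities, and in $n^2$ for interim predictive probabilities. That theorem concerns a proxy in which the posterior and the M-estimator are exactly normal. It cannot be transferred to the true summaries with the Bernstein–von Mises theorem, since the slopes describe exponentially small probabilities. It also excludes response-adaptive randomization, as well as misspecification combined with temporary censoring.

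In this work, we remove the proxy. Theorem 1 gives the true slopes in a framework that includes both excluded settings. Theorem 2 gives the counterpart of the limiting derivative for the true quantiles, with two further terms and a remainder of optimal order. Theorem 3 shows that the growth of interim predictive probabilities depends on the tails of the predictive model.

Parts of our argument have classical antecedents. Exponential rates for posterior probabilities go back to Berk (1966), Bahadur and Bickel (2009), and Shalizi (2009), so Theorem 1(a) is essentially known. The posterior-probability case of Theorem 2 is related to the approximations of Dudley and Haughton (2002) and the lognormal limits for $p$-values of Lambert and Hall (1982). The idea of adding a posterior rate to a sampling rate appears in work on mixtures (Dinwoodie and Zabell, 1992) and predictive ruin probabilities (Ganesh and O'Connell, 2000; Macci, 2004). We also use the tilting method of Bahadur and Ranga Rao (1960). To our knowledge, the results for predictive probabilities of success are new. There the rare event is itself defined by a future generalized posterior, and its probability fluctuates with the interim data.

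Section 2 introduces generalized posteriors, and Section 3 defines the summaries. We state our results in Section 4 and apply them to two-point design in Section 5. Section 6 gives examples, and Section 7 discusses limitations. Proofs are in the appendices.

## 2 Generalized Posteriors

Each subject contributes a record in a complete separable metric space $\mathcal X$, where $|x|$ denotes the distance to a base point. The parameter $\vartheta=(\theta,\eta)$ consists of a scalar target $\theta$ and optional nuisance parameters $\eta$. It lies in a closed convex Euclidean set $\Theta$ with nonempty interior. Given a loss $\rho$, a learning rate $\omega>0$, and a proper prior $\pi$ with support $\Theta$, the generalized posterior is

$$\Pi(d\vartheta)\propto\exp\Big\{-\omega\sum_i\rho(x_i,\vartheta)\Big\}\pi(d\vartheta).$$

All posteriors that arise are assumed proper. Let $n$ be the sample size at the first analysis, and let $\mu$ place mass $1/n$ on each available record. Up to a term free of $\vartheta$, we write the total loss as $n\ell(\vartheta,\mu)$. This notation includes partial likelihoods, whose terms depend on the whole sample.

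We identify the hypothesis $H_1$ with an interval $(\delta_L,\delta_U)$ for $\theta$, and $H_0$ with its complement. At least one endpoint is finite, and finite endpoints are interior to the range of $\theta$. The data-generation process $F$ is fixed. If it is drawn from a design prior, our results apply conditionally on the draw.

## 3 Posterior Summaries and Their Proxies

### 3.1 Summaries in Group Sequential Designs

Analysis $t$ occurs after $n_t=c_tn$ enrollments, where $1=c_1<\dots<c_T$ are rational. We let $n$ run through the integers that make every $n_t$ an integer. Analysis $t$ declares *success* if the posterior probability of $H_1$ is at least $\gamma_t\in(0,1)$. Some records may be *pending* at that time, for example because they are temporarily censored. As in HM, we ignore early stopping when defining three summaries.

- The posterior probability $\tau_{\mathrm{PP},t}$ is $\Pi(\theta\in H_1)$ given the observed records.
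- The interim predictive probability $\tau_{\mathrm{IP},t}$ is the probability of success at analysis $t$ after drawing $\vartheta$ from the posterior and completing the pending records.
- The final predictive probability $\tau_{\mathrm{FP},t}$ is the probability of success at analysis $T$ after also generating $n_T-n_t$ records. Given $\vartheta$, these are i.i.d. from a predictive law $\tilde F_{n,\vartheta}$, which may depend on the observed data.

The last two summaries require $t<T$. We fix $t$, write $c=c_t$ and $s=c_T-c_t$, and usually omit the subscript $t$. If $\theta^*$ is the limiting M-estimate, we set $\Delta=1$ when $\theta^*\in H_1$ and $\Delta=-1$ otherwise.

### 3.2 Slopes Under the Normal Proxy

Suppose the limiting posterior variance is $\sigma^2/n_t$. The proxy slope of $\operatorname{logit}\tau_{\mathrm{PP}}$ in HM is

$$\Delta\,c\min_{\delta\in\{\delta_L,\delta_U\}}\frac{(\delta-\theta^*)^2}{2\sigma^2}. \tag{3.1}$$

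Their slopes for $\operatorname{logit}\tau_{\mathrm{FP}}$ in $n$ and for $\operatorname{logit}\tau_{\mathrm{IP}}$ in $n^2$ are also finite constants. Expression (3.1) changes under a monotone reparameterization of $\theta$, although $\tau_{\mathrm{PP}}$ does not. The true slope must therefore have a different form.

## 4 Asymptotics for the True Summaries

### 4.1 Limiting Slopes

We write $\mu_n\Rightarrow\mu$ if the measures converge weakly and $\int|x|\,d\mu_n\to\int|x|\,d\mu<\infty$. The following conditions concern the realized data sequence. When they hold almost surely, so do the conclusions.

**(A1)** The measure of the observed records satisfies $\mu_{n,t}\Rightarrow\mu_t$. Only $o(n)$ records are pending, and completing a record moves it by at most a fixed distance.

**(A2)** If $\vartheta_n\to\vartheta$, then $\tilde F_{n,\vartheta_n}$ converges weakly to a law $\tilde F_\vartheta$, and $\limsup_n\int e^{\lambda|x|}d\tilde F_{n,\vartheta_n}<\infty$ for every $\lambda>0$.

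**(A3)** Either $\Theta$ is compact or every $\ell(\cdot,\mu)$ is convex. Let $\mathcal M$ contain $\mu_t$ and all $\mu_t+sQ$, where $Q$ is a probability measure with finite first moment that is absolutely continuous with respect to some $\tilde F_\vartheta$. For $\mu\in\mathcal M$, the function $\ell(\cdot,\mu)$ is continuous and has a unique minimizer $\vartheta(\mu)$, with first coordinate $\theta(\mu)$. Moreover, $\mu_n\Rightarrow\mu$ implies $\ell(\cdot,\mu_n)\to\ell(\cdot,\mu)$ uniformly on compact sets.

These conditions require neither asymptotic normality nor a correctly specified loss. Section 6.1 verifies them for the losses in HM. We begin with a standard Laplace principle.

**Lemma 1.** *Let (A3) hold and $\mu_n\Rightarrow\mu\in\mathcal M$. Put $I_\mu=\omega\{\ell(\cdot,\mu)-\min\ell(\cdot,\mu)\}$. The posterior based on $\mu_n$ has density $\exp\{-nI_\mu+o(n)\}$ with respect to $\pi$, uniformly on compact sets. For each $A>0$, its mass outside some compact set is eventually below $e^{-An}$. In particular, it concentrates at $\vartheta(\mu)$.*

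With $\mathrm{KL}$ denoting Kullback–Leibler divergence, define

$$I_{\mathrm{PP}}(y)=\inf\{I_{\mu_t}(\vartheta):\theta=y\},$$

$$I_{\mathrm{FP}}(y)=\inf_{\vartheta,Q}\{I_{\mu_t}(\vartheta)+s\,\mathrm{KL}(Q\,\|\,\tilde F_\vartheta):\theta(\mu_t+sQ)=y\}.$$

The second function charges for an unusual posterior draw and for unusual future data given that draw. We write $I(B)=\inf_{y\in B}I(y)$, with $\inf\emptyset=\infty$.

**Theorem 1.** *Suppose (A1)–(A3) hold.*

*(a) $n^{-1}\operatorname{logit}\tau_{\mathrm{PP}}\to I_{\mathrm{PP}}(H_0)-I_{\mathrm{PP}}(H_1)$.*

*(b) If $\theta(\mu_t)$ is not an endpoint, then $\tau_{\mathrm{IP}}=\mathbb I\{\theta(\mu_t)\in H_1\}$ for all large $n$.*

*(c) Every limit point of $n^{-1}\operatorname{logit}\tau_{\mathrm{FP}}$ lies between*

$$I_{\mathrm{FP}}(H_0)-I_{\mathrm{FP}}(H_1)\quad\text{and}\quad I_{\mathrm{FP}}(\operatorname{int}H_0)-I_{\mathrm{FP}}(\operatorname{cl}H_1).$$

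*These bounds coincide unless an endpoint belongs to a countable set determined by $I_{\mathrm{FP}}$. The limit may be infinite.*

We prove Lemma 1 and Theorem 1 in Appendix A. When a limit is finite, it is also the limiting slope of the line through corresponding quantiles at two proportional sample sizes. A derivative statement must allow sample sizes that are much closer together, which requires a finer analysis.

### 4.2 Expansions of the Sampling Distribution

We now take $\Theta=\mathbb R$ and an additive loss. The complete records $X_i$ are i.i.d. from $F$, and the predictive law $\tilde F_\theta$ does not depend on the data. We write $\mathbb E_\theta$ and $\Pr_\theta$ under $\tilde F_\theta$. Primes denote derivatives in $\theta$.

**(B1)** Each $\rho(x,\cdot)$ is convex and $C^3$. For compact $\mathcal K$, the envelope $M_{\mathcal K}(x)=\sup_{\theta\in\mathcal K}\max_{1\le k\le3}|\rho^{(k)}(x,\theta)|$ satisfies $\mathbb E_FM_{\mathcal K}^4<\infty$ and $\sup_{\theta\in\mathcal K}\mathbb E_\theta e^{\lambda M_{\mathcal K}}<\infty$ for every $\lambda>0$. The function $L(\theta)=\mathbb E_F\{\rho(X,\theta)-\rho(X,\theta^*)\}$ has $L''>0$ and is minimized at $\theta^*$, which is not an endpoint. The prior density is bounded, positive, and locally Lipschitz.

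**(B2)** At most $K_n$ records are pending, where $K_n$ is independent of the complete records and $\sup_n\mathbb EK_n^2<\infty$. Either $K_n=0$ or each $M_{\mathcal K}$ is bounded.

We call every finite endpoint *relevant* when $\Delta=1$. When $\Delta=-1$, only the endpoint nearest to $\theta^*$ is relevant. For relevant $\delta$, define

$$\psi_\delta=\operatorname{sign}(\theta^*-\delta)\rho'(\cdot,\delta),\qquad\chi_\delta=\rho''(\cdot,\delta),\qquad d_\delta=|L'(\delta)|=-\mathbb E_F\psi_\delta,$$

$$\Lambda_\delta(\theta,\lambda,v)=\log\mathbb E_\theta e^{\lambda\psi_\delta+v\chi_\delta},$$

$$g_\delta(\theta,\lambda)=c\omega L(\theta)+\lambda cd_\delta-s\Lambda_\delta(\theta,\lambda,0),\qquad J_\delta(\theta)=\sup_{\lambda\ge0}g_\delta(\theta,\lambda).$$

**(B3)** Each $\Lambda_\delta$ is $C^2$.

**(B4)** The minimum $J=\min_{\delta,\theta}J_\delta(\theta)$ is attained at finitely many pairs $(\delta_j,\theta_j)$. At each pair, the supremum is attained at some $\lambda_j>0$ with $\partial_\lambda^2\Lambda_{\delta_j}(\theta_j,\lambda_j,0)>0$, and $J_{\delta_j}''(\theta_j)>0$.

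The last derivative exists by the implicit function theorem. Condition (B4) implies $J>0$. The next lemma shows that it holds generically whenever the remaining stages can overturn the interim evidence.

**Lemma 2.** *Let (B1) and (B3) hold, with $\mathbb E_{\theta^*}\rho'(X,\theta^*)=0$. For each relevant $\delta$ and each $\theta$, suppose $\psi_\delta$ is nondegenerate under $\tilde F_\theta$ and $\Pr_\theta(\psi_\delta>cd_\delta/s)>0$. Then (B4) holds for Lebesgue-almost every $\omega>0$.*

We next locate the final decision boundary to within a constant. A *reversal* is a final failure when $\Delta=1$ and a final success when $\Delta=-1$. Let $z=-\Delta\Phi^{-1}(\gamma_T)$. With sums over the final sample, put

$$S_\delta=\sum\psi_\delta(x_i),\qquad R_\delta=\sum\chi_\delta(x_i),\qquad U_\delta=S_\delta-z\sqrt{R_\delta/\omega}.$$

**Lemma 3.** *Let (B1) hold and fix $A$. Suppose the final total loss $f$ satisfies $f''\ge n/A$ and $|f''|+|f'''|\le An$ within distance 1 of each finite endpoint. There is a constant $C$ such that, for large $n$ and uniformly over such $f$:*

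*(a) a reversal implies $U_\delta\ge-C$ for some relevant $\delta$;*

*(b) $C\le U_\delta\le\sqrt n$ for some relevant $\delta$ implies a reversal.*

Both lemmas are proved in Appendix B. Table 1 defines the coefficients of our expansion.

| | $\tau_{\mathrm{PP}}$ | $\tau_{\mathrm{FP}}$ |
|---|---|---|
| $j$ indexes | relevant endpoints minimizing $L$ | the pairs in (B4) |
| $a$ | $c\omega L(\delta_j)$ | $J$ |
| $b_j$ | $0$ | $z\lambda_j\sqrt{h_j/\omega}$ |
| $\phi_j(x)$ | $\omega\{\rho(x,\delta_j)-\rho(x,\theta^*)\}$ | $\omega\{\rho(x,\theta_j)-\rho(x,\theta^*)\}-\lambda_j\psi_{\delta_j}(x)$ |

*Table 1: Coefficients in Theorem 2, where $h_j=cL''(\delta_j)+s\,\partial_v\Lambda_{\delta_j}(\theta_j,\lambda_j,0)>0$.*

Let $W_j=n^{-1/2}\sum_{i\le cn}\{\phi_j(X_i)-\mathbb E_F\phi_j\}$. Let the $G_j$ be centered and jointly normal, with the same covariances as the $W_j$.

**Theorem 2.** *Let $\tau=\tau_{\mathrm{PP}}$ under (B1)–(B2), or $\tau=\tau_{\mathrm{FP}}$ under (B1)–(B4). Suppose each $\operatorname{Var}_F\phi_j>0$.*

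*(a) As $n\to\infty$,*

$$\Delta\operatorname{logit}\tau=an+\sqrt n\min_j(b_j+W_j)+\tfrac12\log n+O_p(1). \tag{4.1}$$

*(b) Consider any collection of such summaries across the analyses. Dropping the remainders in (4.1) and replacing all $W_j$ with their jointly normal counterparts changes the joint distribution function of the logits by $O(n^{-1/2})$, uniformly.*

*(c) Let $q_n(u)$ and $\zeta(u)$ be the $u$-quantiles of $\operatorname{logit}\tau$ and $\Delta\min_j(b_j+G_j)$. Uniformly for $u$ in compact subsets of $(0,1)$,*

$$q_n(u)=\Delta an+\zeta(u)\sqrt n+\tfrac{\Delta}{2}\log n+O(1). \tag{4.2}$$

*Consequently, for $n'>n$,*

$$\frac{q_{n'}(u)-q_n(u)}{n'-n}=\Delta a+O\Big(\frac1{\sqrt n}+\frac1{n'-n}\Big). \tag{4.3}$$

We prove Theorem 2 in Appendix C. Equation (4.3) is the limiting-derivative statement for the true sampling distribution: all quantiles share one slope. Section 6.2 shows that the gap $n'-n$ cannot be held fixed in general, so the remainder in (4.2) cannot be reduced to a constant plus $o(1)$.

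### 4.3 Interim Predictive Probabilities with Unbounded Outcomes

Theorem 1(b) shows that $\operatorname{logit}\tau_{\mathrm{IP}}$ is eventually infinite under bounded follow-up. We now allow a pending outcome to be arbitrarily large.

**Theorem 3.** *Let $\rho(x,\theta)=(x-\theta)^2/2$ with a normal prior. Suppose the records are i.i.d. with mean $\theta^*$, at distance $d>0$ from the nearest endpoint. A fixed number $k\ge1$ of outcomes are wholly unobserved. Given $\theta$, they are completed independently as $\theta+\varepsilon$, where $\varepsilon$ is symmetric and $-\log\Pr(\varepsilon>x)\sim\kappa x^\alpha$ for some $\kappa,\alpha>0$. Almost surely,*

$$\frac{\Delta\operatorname{logit}\tau_{\mathrm{IP}}}{(n_td)^{\min(\alpha,3)}}\to\begin{cases}\kappa,&\alpha\le1,\\ \kappa k^{1-\alpha},&1<\alpha<3,\\ k^{-2}\min_{0\le v\le1}\{\kappa v^3+\omega(1-v)^2/(2d)\},&\alpha=3,\\ \omega/(2dk^2),&\alpha>3.\end{cases}$$

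The proof is in Appendix D. Here the posterior is exactly normal and the predictive law is unbiased, yet the quadratic growth of the proxy occurs only when $\alpha=2$. For $\alpha>3$, an extreme posterior draw is more likely than extreme outcomes, which caps the exponent at 3.

## 5 Implications for Two-Point Design

Theorem 2 quantifies the error made by extrapolating from two sample sizes $n_a$ and $n_b$.

**Corollary 1.** *Under the conditions of Theorem 2, let $n_b=rn_a$ and $n=wn_a$, where $r\ne1$ is fixed and $w$ lies in a compact subset of $(0,\infty)$.*

*(a) The line in $n$ through the logit quantiles at $n_a$ and $n_b$ exceeds $q_n(u)$ by*

$$\zeta(u)\sqrt{n_a}\,\frac{(\sqrt w-1)(\sqrt w-\sqrt r)}{\sqrt r+1}+O(1).$$

*(b) The line in $\sqrt n$ through the corresponding quantiles of $\Phi^{-1}(\tau)$ has error $O(1)$ after conversion to the logit scale.*

The proof is in Appendix C.4. Logit-linear extrapolation recovers the correct slope, but its error generally has the same order as the spread of the sampling distribution. The probit scale, familiar from normal power formulas, removes that error even for final predictive probabilities.

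These statements concern a fixed $F$, under which power tends to 0 or 1. They do not conflict with the good performance that HM report at moderate sample sizes.

## 6 Examples

### 6.1 Censoring, Misspecification, and Adaptive Allocation

Let a record $(Y,A,D)\in[0,y_{\max}]\times\{0,1\}^2$ consist of a time, an arm, and an event indicator. Suppose enrollment follows an independent Poisson process. The number of pending records is then stochastically bounded by one plus a fixed Poisson variable, so it is $o(n)$ almost surely. Condition (A1) follows from the strong law.

**Exponential proportional hazards.** With $\eta$ the log baseline hazard, the loss is $Ye^{\eta+\theta A}-D(\eta+\theta A)$. It is jointly continuous and convex in $(\theta,\eta)$. Its integral has a unique minimizer whenever both arms have positive exposure and event mass. Hence (A3) holds, and the exponential predictive model satisfies (A2). The true hazard need not be exponential. Theorem 1 thus covers design 4 of HM, which their theory excludes.

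**Partial likelihood.** Let $e_\mu(y)=\mu\{A=1,Y\ge y\}/\mu\{Y\ge y\}$. Then

$$\ell(\theta,\mu)=\int D\big[\log\{1-e_\mu(Y)+e_\mu(Y)e^\theta\}-\theta A\big]d\mu.$$

The integrand is convex in $\theta$ and bounded by $|\theta|$. Suppose event times have no atoms under $F$ and $\tilde F_\theta$. If $\mu_n\Rightarrow\mu\in\mathcal M$ and $y_n\to y$, then $e_{\mu_n}(y_n)\to e_\mu(y)$ for $\mu$-almost every event time $y$. The extended continuous mapping theorem gives pointwise convergence of $\ell$, and convexity makes it locally uniform.

If each arm has events while the other is at risk, then $\ell(\cdot,\mu)$ is strictly convex and coercive, which gives (A3). Condition (A2) holds for any plug-in cumulative baseline hazard that converges uniformly to a continuous function.

**The median.** The loss $|x-\theta|-|x|$ satisfies (A3) under a bounded metric on $\mathbb R$, provided $F$ has full support on a compact interval $\Theta$.

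**Response-adaptive randomization.** Give the $j$th subject on arm $A$ the $j$th term of an i.i.d. sequence from $F_A$. If $n^{-1}$ times the size of that arm converges to $w_{t,A}$, the strong law gives $\mu_t=\sum_Aw_{t,A}F_A$.

Such convergence holds when allocation probabilities are continuous functions of the previous $\tau_{\mathrm{PP}}$ and no earlier $\theta(\mu_t)$ is an endpoint. Indeed, by Lemma 1 and induction over stages, each such $\tau_{\mathrm{PP}}$ tends to 0 or 1, so the allocation probabilities and arm proportions converge. Theorem 1 then applies when predictions use the current allocation probabilities. Whenever its limit is finite, any curvature caused by adaptation contributes only $o(n)$ to the logit.

### 6.2 Exponential Families

Let $\rho(x,\theta)=\Psi(\theta)-\theta x$ for a natural exponential family with parameter space $\mathbb R$, and let $\tilde F_\theta$ be that family. Suppose $F$ is nondegenerate, has four moments, and has mean $\Psi'(\theta^*)$. Write $k(\theta_1,\theta_2)=\mathrm{KL}(\tilde F_{\theta_1}\|\tilde F_{\theta_2})$. For a single endpoint $\delta$, suppose some $\theta^\circ$ solves

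$$c\Psi'(\theta^*)+s\Psi'(\theta^\circ)=(c+s)\Psi'(\delta).$$

On the side of $\theta^\circ$ that contains $\theta^*$, we have $J_\delta(\theta)=c\omega k(\theta^*,\theta)+sk(\theta^\circ,\theta)$. This function has a positive second derivative and a minimizer strictly between $\theta^\circ$ and $\theta^*$. On the other side, $J_\delta(\theta)=c\omega k(\theta^*,\theta)$ increases away from $\theta^\circ$. Thus (B4) holds for every $\omega$. When $\omega=1$, the minimizer is $\delta$ and

$$a_{\mathrm{PP}}=c\,k(\theta^*,\delta),\qquad a_{\mathrm{FP}}=c\,k(\theta^*,\delta)+s\,k(\theta^\circ,\delta).$$

For Poisson data, the ratio of the true slope to (3.1) is $2(e^x-1-x)/x^2$ with $x=\delta-\theta^*$. This ratio can be arbitrarily large or small.

For Bernoulli data, take $H_1:p>0.5$, true probability $0.7$, and $c=1$. Then $a_{\mathrm{PP}}\approx0.082$, whereas (3.1) gives $0.075$ on the log-odds scale and $0.095$ on the probability scale. If $s=1$, then $a_{\mathrm{FP}}\approx0.165$. If $s<0.4$, even a run of failures cannot reverse the conclusion, and the true slope is infinite.

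The Bernoulli model with $T=1$ also shows that (4.3) needs a diverging gap. The quantile $q_n(u)$ is the logit evaluated at a binomial quantile $m_n$. Since $m_{n+1}-m_n\in\{0,1\}$ and $m_n/n\to0.7$, we have $m_{n+1}=m_n$ infinitely often. An extra failure lowers $\tau_{\mathrm{PP}}$, so $q_{n+1}(u)<q_n(u)$ infinitely often, although $a_{\mathrm{PP}}>0$.

## 7 Discussion

We have replaced the proxy slopes of HM with results for the summaries that an experiment actually uses. Linear growth in $n$ survives for posterior and final predictive probabilities, with constants determined by the whole loss and the predictive law. Quadratic growth for interim predictive probabilities does not survive in general.

Several limitations remain. The bounded remainder in Theorem 2 is proved only for smooth convex additive losses with a scalar parameter. For nuisance parameters and partial likelihoods we obtain the leading term, and Theorem 1(c) gives only bounds at exceptional endpoints. We do not treat a non-vanishing proportion of pending outcomes, or predictions that simulate further adaptation. Finally, our results concern exact summaries and do not account for Monte Carlo error.

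## Appendix A: Proofs of Lemma 1 and Theorem 1

### A.1 Lemma 1

Suppose first that $\Theta$ is not compact. On the unit sphere about $\vartheta(\mu)$ within $\Theta$, the function $\ell(\cdot,\mu)$ exceeds its minimum by at least some $2\epsilon>0$. Uniform convergence and convexity give, for large $n$,

$$\ell(\vartheta,\mu_n)-\ell(\vartheta(\mu),\mu_n)\ge\epsilon|\vartheta-\vartheta(\mu)|\quad\text{when }|\vartheta-\vartheta(\mu)|\ge1.$$

In either case, uniform convergence on compact sets and the full support of $\pi$ show that the normalizing constant is $\exp\{-n\omega\min\ell(\cdot,\mu)+o(n)\}$. The claims follow because $\pi$ is a probability measure. ∎

### A.2 Parts (a) and (b)

By convexity of $\Theta$, each set $\{\theta\in H_i\}$ lies in the closure of its interior relative to $\Theta$. Lemma 1 and continuity then give $n^{-1}\log\Pi(\theta\in H_i)\to-I_{\mathrm{PP}}(H_i)$, which proves (a).

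By (A1), every sequence of completions has measures $\mu_n'\Rightarrow\mu_t$. By Lemma 1, the completed posterior probability tends to $\mathbb I\{\theta(\mu_t)\in H_1\}$ along every such sequence. The convergence is therefore uniform over completions, which proves (b).

### A.3 Part (c)

We use the following form of Sanov's theorem (Wang et al., 2010). If $\int e^{\lambda|x|}d\nu<\infty$ for all $\lambda$, then empirical distributions of i.i.d. draws from $\nu$ satisfy the large deviation principle in the 1-Wasserstein metric, with good rate function $\mathrm{KL}(\cdot\|\nu)$.

Let $\vartheta_n\to\vartheta$, and let $Q_n$ be the empirical distribution of $sn$ draws from $\tilde F_{n,\vartheta_n}$. By Skorokhod's representation and (A2), each draw can be coupled to a draw from $\tilde F_\vartheta$ so that their distance $D_n$ satisfies $\mathbb Ee^{\lambda D_n}\to1$ for every $\lambda$. The two empirical distributions are more than $\epsilon$ apart with probability at most $(e^{-\lambda\epsilon}\mathbb Ee^{\lambda D_n})^{sn}$. They are thus exponentially equivalent. Hence $Q_n$ satisfies the large deviation principle with speed $n$ and rate $s\,\mathrm{KL}(\cdot\|\tilde F_\vartheta)$ (Dembo and Zeitouni, 1998, Theorem 4.2.13).

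Lemma 1 gives the following fact.

$(*)$ *Suppose empirical distributions of future records converge along a subsequence to $Q\ll\tilde F_\vartheta$, and $\theta(\mu_t+sQ)$ is not an endpoint. For every sequence of completions, the final decision is eventually success if $\theta(\mu_t+sQ)\in H_1$, and failure otherwise.*

Let $p_n(\vartheta)$ be the probability of final success given $\vartheta$. Let $E_n$ contain the empirical distributions that give success for some completion. The closed sets $C_m=\operatorname{cl}\bigcup_{n\ge m}E_n$ decrease. Since the rate is good, its infimum over $C_m$ increases to its infimum over $\bigcap_mC_m$. By $(*)$, each $Q$ of finite rate in this intersection has $\theta(\mu_t+sQ)\in\operatorname{cl}H_1$. Therefore

$$\limsup n^{-1}\log p_n(\vartheta_n)\le-s\inf\{\mathrm{KL}(Q\|\tilde F_\vartheta):\theta(\mu_t+sQ)\in\operatorname{cl}H_1\}. \tag{A.1}$$

Conversely, let $Q$ have finite rate and $\theta(\mu_t+sQ)\in H_1$. By $(*)$, some ball about $Q$ gives success for all completions and all large $n$. Thus

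$$\liminf n^{-1}\log p_n(\vartheta_n)\ge-s\,\mathrm{KL}(Q\|\tilde F_\vartheta). \tag{A.2}$$

We now integrate $p_n$ against the posterior. For the upper bound, Lemma 1 lets us restrict attention to a compact set. There we apply (A.1) along convergent subsequences of near-maximizers of $p_ne^{-nI_{\mu_t}}$.

For the lower bound, (A.2) holds for every sequence $\vartheta_n\to\vartheta$. It therefore holds uniformly on a neighborhood of $\vartheta$, up to any prescribed error in the exponent, and that neighborhood has positive prior mass. It follows that all limit points of $n^{-1}\log\tau_{\mathrm{FP}}$ lie in

$$[-I_{\mathrm{FP}}(H_1),\,-I_{\mathrm{FP}}(\operatorname{cl}H_1)].$$

The same argument places those of $n^{-1}\log(1-\tau_{\mathrm{FP}})$ in $[-I_{\mathrm{FP}}(\operatorname{int}H_0),-I_{\mathrm{FP}}(H_0)]$. Subtraction gives the stated bounds. No difference $\infty-\infty$ arises, because $I_{\mathrm{FP}}$ vanishes at $\theta(\mu_t+s\tilde F_{\vartheta(\mu_t)})$.

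Finally, for rational $q$, only countably many points of $\{I_{\mathrm{FP}}<q\}$ are isolated in that set from the left or from the right. If neither endpoint is such a point for any $q$, then adding or removing endpoints changes none of the infima. ∎

## Appendix B: Proofs of Lemmas 2 and 3

### B.1 Lemma 2

The assumptions ensure that each supremum over $\lambda\ge0$ is attained and that $\partial_\lambda^2\Lambda_\delta>0$. Each $J_\delta$ is lower semicontinuous and at least $c\omega L$, so minimizers exist.

Suppose a minimizer has $\lambda_j=0$. Then $\mathbb E_{\theta_j}\psi_\delta\ge cd_\delta/s>0$. Convexity of $\rho$ gives $\mathbb E_{\theta^*}\psi_\delta\le0$, so $\theta_j\ne\theta^*$. Near $\theta_j$, we have $\partial_\lambda g_\delta(\theta,0)\le C|\theta-\theta_j|$, and $g_\delta$ is uniformly strictly concave in $\lambda\in[0,1]$. Hence

$$J_\delta(\theta)\le c\omega L(\theta)+O(|\theta-\theta_j|^2).$$

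Since $J=c\omega L(\theta_j)$ and $L'(\theta_j)\ne0$, this contradicts minimality. Thus $\lambda_j>0$.

Write $m(\omega)$ for the minimum $J$. This function is concave and nondecreasing, so it has a second-order Taylor expansion at almost every $\omega_0$. For $\omega$ near such a point,

$$J_\delta(\theta;\omega_0)\ge m(\omega)-(\omega-\omega_0)cL(\theta)\ge m(\omega_0)+(\omega-\omega_0)\{m'(\omega_0)-cL(\theta)\}-C(\omega-\omega_0)^2.$$

For $\theta$ in a compact set, we enlarge $C$ and optimize over $\omega$ to obtain

$$J_\delta(\theta;\omega_0)\ge m(\omega_0)+\{cL(\theta)-m'(\omega_0)\}^2/(4C).$$

If $m'(\omega_0)>0$, the equation $cL(\theta)=m'(\omega_0)$ has two solutions, at both of which $L'\ne0$. There are thus finitely many minimizers, and each has quadratic growth.

If $m'(\omega_0)=0$, then, apart from at most one value of $\omega_0$, we have $m(\omega)=m(\omega_0)$ for some $\omega<\omega_0$. In that case $J_\delta(\theta;\omega_0)\ge m(\omega_0)+(\omega_0-\omega)cL(\theta)$, and the same conclusion holds at $\theta^*$. ∎

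### B.2 Lemma 3

By reflection, take $\theta^*>\delta$, so that $S=f'(\delta)$ and $R=f''(\delta)$. Let $B_\delta=\Pi(\theta\le\delta)$ be the mass on the far side of $\delta$.

Suppose $|S|\le C_0\sqrt n$, and substitute $\theta=\delta+v/\sqrt n$. For $|v|\le n^{1/6}$, the posterior density is proportional to

$$\exp\{-\omega(Sv/\sqrt n+Rv^2/(2n))\}\,\{1+O((|v|+|v|^3)/\sqrt n)\}.$$

Outside this range, convexity gives $f(\theta)-f(\delta)\ge n^{1/3}/C$. Hence

$$B_\delta=\Phi(S\sqrt{\omega/R})+O(n^{-1/2}).$$

Adding a linear function with positive slope to $f$ increases $S$ and $B_\delta$ and leaves $R$ unchanged. We may therefore compare any $S$ with $\Phi^{-1}(p)\sqrt{R/\omega}\pm C$. For fixed $p\in(0,1)$ and a sufficiently large $C$, this gives

$$\begin{aligned}S\ge\Phi^{-1}(p)\sqrt{R/\omega}+C&\ \Longrightarrow\ B_\delta\ge p+n^{-1/2},\\ S\le\Phi^{-1}(p)\sqrt{R/\omega}-C&\ \Longrightarrow\ B_\delta\le p-n^{-1/2}.\end{aligned} \tag{B.1}$$

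If $S\ge-C\sqrt n$ and $r>0$ is small and fixed, then $f'\ge n/C'$ on $[\delta+r,\infty)$. Comparison with the mass of $[\delta+r,\delta+2r]$ shows that $\Pi(\theta\ge\delta+3r)$ is exponentially small. Likewise, $S\le C\sqrt n$ makes $\Pi(\theta\le\delta-3r)$ exponentially small.

For $\Delta=1$, a reversal means $\sum_\delta B_\delta>\Phi(z)$. Some endpoint then has $B_\delta\ge\Phi(z)/2$, so $S_\delta\ge-C\sqrt n$ by (B.1). The other endpoint consequently contributes exponentially little, and (B.1) with $p=\Phi(z)$ proves (a). Part (b) is immediate from (B.1).

For $\Delta=-1$, a reversal requires $B_\delta\ge\Phi(z)$, which gives (a). Under the hypothesis of (b), $B_\delta\ge\Phi(z)+n^{-1/2}$ and $|S_\delta|=O(\sqrt n)$. The mass beyond the other endpoint is exponentially small, so the final analysis declares success. ∎

## Appendix C: Proofs of Theorem 2 and Corollary 1

### C.1 Preliminaries and Posterior Probabilities

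Choose a compact interval $\mathcal K$ whose interior contains $\theta^*$, all $\theta_j$, and the unit neighborhoods of the finite endpoints. We also require $c\omega L>a+3$ at both ends of $\mathcal K$. Put $M=M_{\mathcal K}$, and let

$$cnL_n(\theta)=\sum_i\{\rho(x_i,\theta)-\rho(x_i,\theta^*)\}$$

over the observed records. Let $Z$ collect the centered sums over $X_1,\dots,X_{cn}$, divided by $\sqrt n$, of the functions $\phi_j$, $\psi_\delta$, $\chi_\delta$, $\rho'(\cdot,\theta^*)$, and $\rho'(\cdot,\theta_j)$. Terms involving $\theta_j$ are needed only for $\tau_{\mathrm{FP}}$. Set $V=1+|Z|^2+K_n$.

For a large constant $A_0$ and a small constant $\epsilon_0$, let $\mathcal E_n$ be the event that

$$V\le n^{1/4},\qquad\sum_{i\le cn}M(X_i)\le A_0n,\qquad\max_{k\le2}\sup_{\mathcal K}|L_n^{(k)}-L^{(k)}|\le\epsilon_0.$$

Then $\Pr(\mathcal E_n^c)=O(n^{-1/2})$. The first condition uses the fourth moments and (B2), and the second uses Chebyshev's inequality. The third uses Chebyshev's inequality on a fixed grid, with $M$ controlling the Lipschitz constants. Pending records alter each sum by $O(K_n)$.

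We prove (4.1) on $\mathcal E_n$ with remainder $O(V)$. All implied constants are deterministic.

On $\mathcal K$, the function $L_n''$ lies between two positive constants. Also $L_n(\theta^*)=0$ and $nL_n'(\theta^*)=O(\sqrt{nV})$. Outside $\mathcal K$, convexity gives $c\omega L_n\ge a+2$. Comparison with Gaussian integrals yields

$$\mathcal C_n:=\int e^{-cn\omega L_n}\,d\pi=n^{-1/2}e^{O(V)},\qquad\Pi(\mathcal K^c)\le e^{-n(a+1)}. \tag{C.1}$$

At a relevant endpoint $\delta$, the derivative $|L_n'|$ is bounded above and away from zero. By convexity and boundedness of the prior density, the unnormalized mass beyond $\delta$ is at most $Cn^{-1}e^{-cn\omega L_n(\delta)}$. An adjacent interval of length $1/n$ gives a lower bound of the same order.

For minimizing endpoints, $cn\omega L_n(\delta_j)=an+\sqrt nW_j+O(K_n)$. Any other endpoint contributes exponentially less. Dividing by $\mathcal C_n$ proves (4.1) for $\tau_{\mathrm{PP}}$.

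### C.2 Final Predictive Probabilities

Let $r_n$ be the predictive probability of a reversal. We show that

$$r_n=n^{-1/2}e^{O(V)}\max_j\exp\{-nJ-\sqrt n(b_j+W_j)\}. \tag{C.2}$$

Since $J>0$, this implies (4.1). On $\mathcal E_n$, the right side is $\exp\{-nJ+O(n^{5/8})\}$. Terms bounded by $e^{-n(J+\epsilon)}$ for a fixed $\epsilon>0$ are therefore negligible.

**Step 1: Reduction to sums.** By (C.1), we may restrict the posterior draw to $\mathcal K$. By the exponential moments in (B1), there is an $A$ such that the future records satisfy $\sum M\le An$, except with probability $e^{-n(J+1)}$ uniformly over $\theta\in\mathcal K$. On this event Lemma 3 applies after enlarging $A$. The observed records supply the lower bound on $f''$, and the future records add nonnegative curvature.

From now on, we compute $S_\delta$, $R_\delta$, and $U_\delta$ using the complete $X_i$ in place of their predictive completions. This changes $U_\delta$ by $O(K_n)$. Up to negligible terms, the reversal event therefore contains each event

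$$\{CV\le U_\delta\le\sqrt n/2\}, \tag{C.3}$$

and it is contained in the union over relevant $\delta$ of

$$\{U_\delta\ge-CV,\ R_\delta\le An\}. \tag{C.4}$$

**Step 2: Draws away from the minimizers.** Fix small disjoint neighborhoods $\mathcal N_j$ of those $\theta_j$ with $\delta_j=\delta$. On the rest of $\mathcal K$, we have $J_\delta>J$. By continuity and compactness, there are an $\epsilon>0$ and finitely many values $\lambda\ge0$ such that, at each remaining $\theta$, one of them gives $g_\delta(\theta,\lambda)\ge J+3\epsilon$.

Event (C.4) implies $S_\delta\ge-C\sqrt n$. By Chernoff's inequality, its probability given $\theta$ is at most

$$\exp[-n\{\lambda cd_\delta-s\Lambda_\delta(\theta,\lambda,0)\}+O(n^{5/8})].$$

If $c\omega\epsilon_0<\epsilon$, the posterior integral over this region is negligible.

**Step 3: The exponent near a minimizer.** Fix $j$ and drop the subscript $\delta_j$. Put

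$$\beta=\frac{z}{2\sqrt{\omega h_j}},\qquad Y=S-\frac{\beta R}{\sqrt n}-\beta h_j\sqrt n.$$

Taylor's theorem for the square root gives

$$U=Y+O(1)\quad\text{when }R-nh_j=O(n^{3/4}). \tag{C.5}$$

Given $\theta$, the variable $Y$ is a constant $Y_0=-cnd+O(\sqrt{nV})$ plus a sum of $sn$ i.i.d. terms $\psi-\beta\chi/\sqrt n$. Define

$$\Xi_n(\theta,\lambda)=-\log\mathbb E_\theta e^{\lambda Y}=-\lambda Y_0-sn\Lambda(\theta,\lambda,-\lambda\beta/\sqrt n).$$

Near $(\theta_j,\lambda_j)$, the function $\Xi_n/n$ converges in $C^2$ to $g-c\omega L$, uniformly on $\mathcal E_n$. The limit is strictly concave in $\lambda$. For small $\mathcal N_j$, the maximizer $\lambda_n(\theta)$ thus exists, is bounded above and away from zero, and satisfies

$$|\lambda_n(\theta)-\lambda_j|\le C(|\theta-\theta_j|+\sqrt{V/n}).$$

Let $\Gamma_n(\theta)=cn\omega L_n(\theta)+\Xi_n(\theta,\lambda_n(\theta))$. The second derivative of its last term is $\partial_\theta^2\Xi_n-(\partial_\theta\partial_\lambda\Xi_n)^2/\partial_\lambda^2\Xi_n$. Hence $\Gamma_n''/n$ is within $O(\epsilon_0)+o(1)$ of $J_{\delta_j}''$. Taking $\mathcal N_j$ and then $\epsilon_0$ small, and using $\nabla g(\theta_j,\lambda_j)=0$, we obtain

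$$n/C\le\Gamma_n''\le Cn\ \text{ on }\mathcal N_j,\qquad\Gamma_n'(\theta_j)=O(\sqrt{nV}). \tag{C.6}$$

Replacing $\lambda_n(\theta_j)$ with $\lambda_j$ changes $\Gamma_n(\theta_j)$ by $O(V)$. Expanding $\Lambda$ in its last argument gives

$$\begin{aligned}\Gamma_n(\theta_j)&=\sum_{i\le cn}\phi_j(X_i)-sn\Lambda(\theta_j,\lambda_j,0)+\lambda_j\beta\sqrt n\{cL''(\delta_j)+h_j+s\,\partial_v\Lambda(\theta_j,\lambda_j,0)\}+O(V)\\&=nJ+\sqrt n(W_j+b_j)+O(V),\end{aligned} \tag{C.7}$$

because the expression in braces is $2h_j$ and $2\lambda_j\beta h_j=b_j$.

**Step 4: Localization.** Let $\Pr^*$ be the law of the future records tilted by $e^{\lambda_n(\theta)Y}$. They remain i.i.d., $\mathbb E^*Y=0$, and for every event $E$,

$$\Pr\nolimits_\theta(E)=e^{-\Xi_n(\theta,\lambda_n(\theta))}\,\mathbb E^*[e^{-\lambda_n(\theta)Y}\mathbb I_E]. \tag{C.8}$$

On (C.4), we have $Y\ge-C_1\sqrt n$, so the last expectation is at most $e^{C\sqrt n}$. By (C.6), draws with $|\theta-\theta_j|>A_1n^{-1/4}$ then contribute at most $\exp\{-\Gamma_n(\theta_j)-\sqrt n\}$, provided $A_1$ is a large enough constant.

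For the remaining draws, $\mathbb E^*R=nh_j+O(n^{3/4})$. The tilted cumulant generating function of $\chi$ has a bounded second derivative near zero. For large $A_2$, Chernoff's inequality gives

$$\Pr\nolimits^*(|R-nh_j|>A_2n^{3/4})\le e^{-A_2^2\sqrt n/C}.$$

We choose $A_2$ so that this event contributes at most $e^{-\sqrt n}$ to the expectation in (C.8) for (C.4). On its complement, (C.5) holds.

**Step 5: The prefactor.** Under $\Pr^*$, the summands of $Y$ have bounded third moments and variances bounded away from zero. The Berry–Esseen theorem gives a constant $C_2$ such that

$$\sup_x\Pr\nolimits^*(x\le Y\le x+1)\le Cn^{-1/2},\qquad\inf_{|x|\le\sqrt n}\Pr\nolimits^*(x\le Y\le x+C_2)\ge n^{-1/2}.$$

For (C.4), we sum the first bound over unit intervals starting at $-C'V$, with geometrically decreasing weights $e^{-\lambda_nY}$. For (C.3), we use the second bound at $x=C'V$ and discard the exceptional event from Step 4. The resulting upper and lower bounds on the expectation in (C.8) are both $n^{-1/2}e^{O(V)}$.

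By (C.6),

$$\int_{|\theta-\theta_j|\le A_1n^{-1/4}}e^{-\Gamma_n}\,d\pi=n^{-1/2}e^{-\Gamma_n(\theta_j)+O(V)}.$$

Multiplying these factors, dividing by $\mathcal C_n$, and using (C.7) gives the $j$th term of (C.2). There are finitely many $j$, so (C.2) and part (a) follow.

### C.3 Parts (b) and (c)

We use Theorem 2.1 of Chen and Shao (2007). Let $W=\sum_i\xi_i(X_i)$ be a sum of independent centered terms with total variance 1. Let $D$ be a function of the $X_i$, and let $D_i$ be a function that does not involve $X_i$. Then

$$\sup_x|\Pr(W+D\le x)-\Phi(x)|\le6.1\sum_i\mathbb E|\xi_i|^3+\mathbb E|WD|+\sum_i\mathbb E|\xi_i(D-D_i)|.$$

Condition on $K_n$. Take $W$ to be the standardized $W_j$, take $D=\pm CV/\sqrt n$, and obtain $D_i$ by deleting the $i$th summand of $Z$. If that summand is $f_i/\sqrt n$ and the remaining sum is $Z^{(i)}$, then

$$|D-D_i|\le Cn^{-1/2}\big(2|Z^{(i)}||f_i|/\sqrt n+|f_i|^2/n\big).$$

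By independence and the fourth moments, the Chen–Shao bound is $O((1+K_n)/\sqrt n)$. Comparing the two signs of $D$ and averaging over $K_n$ gives

$$\sup_x\Pr(|W_j-x|\le CV/\sqrt n)=O(n^{-1/2}). \tag{C.9}$$

Without its remainder, (4.1) expresses each event $\{\operatorname{logit}\tau\le y\}$ as a union or intersection of half-spaces in the $W_j$. The remainder can alter that event only on $\mathcal E_n^c$ or on finitely many events of the form (C.9).

Let $n_0$ be the least common denominator of the $c_t$. Splitting each stage into $n/n_0$ equal blocks makes the vector of all $W_j$ a normalized sum of $n/n_0$ i.i.d. vectors with finite third moments. Such a sum is within $O(n^{-1/2})$ of its normal limit, uniformly over convex sets (Bentkus, 2003). If the covariance is singular, we apply this result on the supporting subspace. Each joint event is a disjoint union of a bounded number of convex sets, which proves (b).

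The survival function of $\min_j(b_j+G_j)$ is continuous because the variances are positive. It is log-concave because Gaussian measures are log-concave (Prékopa, 1973), and it tends to 1 at $-\infty$. Its one-sided derivatives are therefore bounded away from zero wherever its value lies in a compact subset of $(0,1)$.

An $O(n^{-1/2})$ error in the distribution function thus moves the standardized quantiles by $O(n^{-1/2})$. Multiplying by $\sqrt n$ proves (4.2), and subtraction proves (4.3). ∎

### C.4 Corollary 1

Linear interpolation reproduces the term $\Delta an$ in (4.2) exactly and the logarithmic term up to $O(1)$. For the square-root term,

$$1+\frac{(w-1)(\sqrt r-1)}{r-1}-\sqrt w=\frac{(\sqrt w-1)(\sqrt w-\sqrt r)}{\sqrt r+1},$$

which proves (a).

As $y\to\infty$, $\operatorname{logit}\Phi(y)=y^2/2+\log y+O(1)$. By (4.2), the $u$-quantile of $\Phi^{-1}(\tau)$ is therefore

$$\Delta\sqrt{2an}+\zeta(u)/\sqrt{2a}+O(n^{-1/2}).$$

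Interpolation in $\sqrt n$ has error $O(n^{-1/2})$. The derivative of $\operatorname{logit}\Phi$ is $O(\sqrt n)$ in this range, which proves (b). ∎

## Appendix D: Proof of Theorem 3

Put $N=n_t$, $x=Nd$, and $\bar\alpha=\min(\alpha,3)$. The interim posterior is normal, with mean $m_N\to\theta^*$ almost surely and variance $\{1+o(1)\}/(\omega N)$. The completed outcomes sum to $km_N+Y$, where

$$Y=G+\varepsilon_1+\dots+\varepsilon_k$$

and $G$ is an independent centered normal variable with variance $k^2\{1+o(1)\}/(\omega N)$.

The completed posterior has variance $O(1/N)$ and mean $\theta^*+o(1)+\{1+o(1)\}Y/N$, where the $o(1)$ terms do not depend on $Y$. Let $r_n$ be $1-\tau_{\mathrm{IP}}$ if $\Delta=1$ and $\tau_{\mathrm{IP}}$ otherwise. For each small $\epsilon>0$ and all large $n$, symmetry gives

$$\Pr\{(1+\epsilon)x<Y\le(1+2\epsilon)x\}\le r_n\le2\Pr\{Y>(1-\epsilon)x\}. \tag{D.1}$$

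For $v>0$, define $I_\varepsilon(v)$ and $I_G(v)$ as the limits of $-x^{-\bar\alpha}\log\Pr(\,\cdot>vx)$ for $\varepsilon$ and $G$. Then

$$I_\varepsilon(v)=\begin{cases}\kappa v^\alpha,&\alpha\le3,\\ \infty,&\alpha>3,\end{cases}\qquad I_G(v)=\begin{cases}\infty,&\alpha<3,\\ \omega v^2/(2dk^2),&\alpha\ge3.\end{cases}$$

Set both functions to zero at $v=0$. For $w>0$, we claim that

$$-x^{-\bar\alpha}\log\Pr(Y>wx)\to I(w):=\min\Big\{I_G(v_0)+\sum_{i=1}^kI_\varepsilon(v_i):v_i\ge0,\ \sum_{i=0}^kv_i=w\Big\}.$$

The function $I$ is finite, continuous, and strictly increasing. For the lower bound on the probability, require each summand to exceed $v_ix$, or to be nonnegative when $v_i=0$, and use independence.

For the upper bound, divide the positive part of each summand by $x$, truncate it at $w$, and round it down to a grid of mesh $\epsilon$. On $\{Y>wx\}$, the rounded values sum to at least $w-(k+1)\epsilon$. A union bound over the finitely many grid vectors, followed by $\epsilon\to0$, proves the claim.

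Strict monotonicity shows that the left side of (D.1) has exponent $I(1+\epsilon)$. Letting $\epsilon\to0$ gives $-x^{-\bar\alpha}\log r_n\to I(1)$.

The minimum defining $I(1)$ assigns all of the $\varepsilon$-contribution to one summand when $\alpha\le1$, by subadditivity. It divides that contribution equally when $\alpha>1$, by convexity. These choices give the four stated limits. Finally, $\Delta\operatorname{logit}\tau_{\mathrm{IP}}=-\log r_n+o(1)$. ∎
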